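# Coordinate Hiding Gives Sparsified Secure Aggregation Nearly the Privacy of Full Aggregation for Noisy High-Dimensional Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Coordinate-hiding secure aggregation reveals only the sum of the sparsified gradients in each round. This sum is not a function of the full gradient aggregate, and error accumulation ties the rounds together, so the privacy of the whole training run does not follow. We establish it for $N$ honest users who take part in all $J$ rounds, clip each of their $d$ gradient entries, and add only their share of the Gaussian noise that full aggregation would need. For every coordinate-wise compressor, with arbitrary memory and an adaptive server, the Gaussian privacy parameter is within a factor $1+o(1)$ of the parameter $\mu$ of full aggregation, up to a failure probability $\delta$. With noise calibrated to the entrywise clipping level, this holds whenever $N\mu^2\ln(dN/\delta)=o(d)$, for any $J$. Public coordinates can instead cost a factor of order $\sqrt N$. For exact rand-K and top-K with error accumulation, we simulate the server's view from the noisy full aggregates, with an error that vanishes when $d$ is large compared with a polynomial in $N$, $J$ and $\mu$.**

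***Index Terms*— Federated learning, secure aggregation, gradient sparsification, error accumulation, differential privacy.**

## I. Introduction

Secure aggregation (SA) lets a server in federated learning compute the sum of the local gradients without seeing the summands [3]. It also pools the users' noise. If each of $N$ users adds Gaussian noise of variance $\sigma^2$, then each is protected by variance $N\sigma^2$.

Gradient sparsification reduces the upload of SA, but puts this protection in doubt. Sami and Güler [1] showed that a server that knows the selected coordinates can recover individual gradients over many rounds. Their protocol, TinySecAgg, hides the coordinates for rand-K sparsification. Tang, Zhu, and Tang [2] did the same for top-K. Both protocols reveal nothing beyond the sum of the *sparsified* gradients.

What this sum reveals is a separate question, which [1] studies by experiment. It need not look like a sum over $N$ users. With 100 users who each keep 1% of the coordinates, most nonzero entries come from a single user. Under error accumulation, such an entry also carries that user's earlier gradients.

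We show that the noise of all $N$ users protects each of them nevertheless. Our results assume a fixed set of honest users, Gaussian noise added before compression, and gradient entries that are small relative to that noise. Our contributions are as follows:

1) We prove that every coordinate-wise compressor retains the differential privacy (DP) of full aggregation, with the optimal leading constant (Thm. 1). The compressor may be biased, nonlinear, and stateful, and the server may choose the models adaptively.
2) We give a simulator that reproduces the whole training run from the noisy full aggregates. In high dimension, its error vanishes for coordinate-wise compressors and exact rand-K (Thm. 2), and for exact top-K (Thm. 3), all with error accumulation.
3) We show that the guarantee depends on hiding the coordinates (Prop. 1), and that a bound on the gradient entries is necessary (Thm. 4).

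## II. Related Works

Multi-round attacks on SA appear in [1], [6], [7]. Reference [8] bounds the leakage of uncompressed aggregates. Error accumulation is analyzed in [4], and threshold sparsification in [5].

DP has been combined with compressed aggregation by designing the noise and the compressor together. Examples include discrete noise [9], [10], quantizers with a prescribed error law [11], and linear compression [12]. Closest in aim are [13], [14], [15], where hidden random sparsification approaches the privacy–accuracy trade-off of the Gaussian mechanism. In those works the selection is independent of the data, noise is added to the aggregate, and users do not accumulate error. To our knowledge, the guarantee of full aggregation was not known to survive user-specific sparsification with error accumulation.

Our starting point is amplification by shuffling [16], [17], which [18] applies to individual gradient coordinates. The one-shot shuffled Gaussian mechanism is studied in [19]. Memory prevents us from applying such results round by round. Only one permutation per coordinate is available for the entire run, and the server interacts with the users while it stays fixed. We prove an amplification bound for this interactive setting, with leading constant one.

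We use several known ideas. The fourth-order term in Thm. 2 parallels the bounds of Han and Niles-Weed for non-interactive permutation mixtures [20]. The last step of Thm. 1 follows fully adaptive Gaussian composition [22]. Our comparison of distribution functions for top-K resembles the analysis of particle systems with selection [25].

## III. Problem Formulation

There are $N\ge2$ honest users and $J$ rounds. In round $t$, user $i$ computes a clipped gradient $\mathbf g_i^t\in\mathbb R^d$ from the model it receives, and forms
$$\Delta_i^t=\mathbf g_i^t+\mathbf z_i^t,\qquad \mathbf z_i^t\sim\mathcal N(0,\sigma^2\mathbf I),$$
with independent noise. It compresses $\Delta_i^t$ to $\mathbf x_i^t$, and the server learns $\mathbf x_{agg}^t=\sum_i\mathbf x_i^t$. *Full aggregation* reveals $\Delta_{agg}^t=\sum_i\Delta_i^t$ instead.

### A. Compressors

Sparsification with error accumulation uses a binary mask $\mathbf b_i^t$. Starting from $\mathbf e_i^0=0$, it sets
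$$\widetilde\Delta_i^t=\Delta_i^t+\mathbf e_i^{t-1},\qquad \mathbf x_i^t=\mathbf b_i^t\odot\widetilde\Delta_i^t,\qquad \mathbf e_i^t=\widetilde\Delta_i^t-\mathbf x_i^t. \tag{1}$$
*Independent rand-K* selects each coordinate independently with probability $p=K/d$. *Exact rand-K* selects a uniform $K$-subset. *Top-K* selects the $K$ entries of $\widetilde\Delta_i^t$ of largest magnitude.

We call a compressor *coordinate-wise* if
$$\mathbf x_i^t(\ell)=c_\ell^t\big(\Delta_i^1(\ell),\dots,\Delta_i^t(\ell),\ \omega_{i\ell},\ \mathbf x_{agg}^1,\dots,\mathbf x_{agg}^{t-1}\big), \tag{2}$$
where the measurable functions $c_\ell^t$ are common to all users, and the private seeds $\omega_{i\ell}$ are i.i.d. The outputs may lie in a finite field.

This class contains (1) with independent rand-K or with public thresholds. It also contains stochastic rounding, sign compression, and their combinations with momentum. Exact rand-K has the form (2), but with dependent seeds. Top-K does not have this form.

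### B. Threat Model

The server chooses the models as arbitrary functions of the earlier aggregates. It may freeze them or send different models to different users. Colluding users are treated as part of the server and are not counted in $N$. We assume that a protocol such as [1], [2] is executed correctly, so that the server's view is $(\mathbf x_{agg}^t)_{t\in[J]}$. All $N$ honest users take part in every round.

We fix the server's coins and the minibatch choices. Then $\mathbf g_i^t$ is a deterministic function of the earlier aggregates. Our bounds are preserved when the fixed randomness is averaged out.

### C. Privacy

Two datasets are *adjacent* if they differ for one user only, say user 1, and along every history
$$\sum_{t}\|\mathbf g_1^t-\mathbf g_1'^{\,t}\|_2^2\le S^2. \tag{3}$$
Let $\Phi$ be the standard normal distribution function. A view is *$(\mu,\delta)$-private* if its laws $P,P'$ under any adjacent datasets satisfy
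$$P'(E)\le\Phi\big(\Phi^{-1}(P(E))+\mu\big)+\delta\quad\text{for all events }E. \tag{4}$$
For $\delta=0$, this is Gaussian DP [21]. From now on we write
$$\mu=\frac{S}{\sigma\sqrt N}.$$
Full aggregation is $(\mu,0)$-private [22], and in general no better. For compressed aggregation, post-processing gives only $(\sqrt N\mu,0)$.

Users enforce an entrywise bound by clipping:
$$\|\mathbf g_i^t\|_\infty\le\gamma\quad\text{for all }i,t,\text{ datasets, and histories}. \tag{5}$$
The quantity
$$\kappa=\gamma\sqrt J/\sigma$$
measures the signal in one coordinate of one user over the whole run. Replacing a user's gradients by zero gives $S=\gamma\sqrt{Jd}$. Under this *entrywise calibration*,
$$\kappa=\mu\sqrt{N/d}. \tag{6}$$
Thus $\kappa$ is small for large models, whatever the number of rounds. We ask:

- Is a training run with hidden coordinates as private as a run with full aggregation?

## IV. Leakage From Public Coordinates

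We first show that the answer is negative when the coordinates are public. The following is a noisy counterpart of the attack in [1].

**Proposition 1 (Public Coordinates):** *Consider independent rand-K with error accumulation. Fix $N$, $\mu$, $p\le1/N$, and $J\ge2/p$, use the calibration (6), and let $d\to\infty$. If the server also sees the masks, its view is not $(\mu',o(1))$-private for any fixed $\mu'<\mu\sqrt{N/6}$.*

*Proof:* Let user 1 have gradient $\gamma\mathbf 1$ in all rounds, or $0$ in all rounds. The server adds up the aggregate entries selected by user 1 alone. The result is a sum of $n$ distinct inputs $\Delta_1^t(\ell)$, where $n$ is determined by the masks.

Input $\Delta_1^t(\ell)$ is eventually sent with probability $1-(1-p)^{J-t+1}$. It is then sent alone with probability $(1-p)^{N-1}\ge1/e$. Hence $\mathbb En\ge d(J-1/p)/e\ge dJ/(2e)$.

By independence across coordinates, $n\ge dJ/6$ with probability tending to one. Given such masks, the sum divided by $\sigma\sqrt n$ is a unit-variance Gaussian. Its mean is $0$ in one case and $\gamma\sqrt n/\sigma\ge\mu\sqrt{N/6}$ in the other. □

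## V. The Coordinate-Wise Shuffling Framework

We use two constructions. Both serve only the analysis.

### A. Shuffled View

Draw independent uniform permutations $\pi=(\pi_\ell)_{\ell\in[d]}$ of $[N]$, once for the whole run. *Slot* $(j,\ell)$ holds the seed and inputs of user $\pi_\ell(j)$ at coordinate $\ell$:
$$\Omega_{j\ell}=\omega_{\pi_\ell(j),\ell},\qquad X_{j\ell}^t=\Delta^t_{\pi_\ell(j)}(\ell).$$
For a compressor of the form (2), summing over slots is the same as summing over users. By induction on $t$, the aggregate $\mathbf x_{agg}^t$ is a function of $\Omega$ and $X^1,\dots,X^t$. We may therefore give the server the *shuffled view* $\mathcal V=(\Omega,X)$.

### B. Simulator

The simulator sits between the server and full aggregation. In round $t$, it does the following:

1) Forward the server's models and receive $\Delta_{agg}^t$.
2) Draw independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,\sigma^2\mathbf I)$, and set $\bar\Delta_i^t=\Delta_{agg}^t/N+\xi_i-\frac1N\sum_k\xi_k$.
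3) Feed $\bar\Delta_i^t$ to the $i$th of $N$ copies of the compressor, and give the server the sum of their outputs.

Let $\bar{\mathbf g}^t=\frac1N\sum_i\mathbf g_i^t$. A covariance computation shows that, given the past, the $\bar\Delta_i^t$ are independent with law $\mathcal N(\bar{\mathbf g}^t,\sigma^2\mathbf I)$. The simulated run is thus a run in which every user has gradient $\bar{\mathbf g}^t$. We write $P_{real}$ and $P_{sim}$ for the two laws of the server's view.

## VI. Discussion

Fix a coordinate. Given the shuffled view so far, the expected next value in a slot is the average of the users' gradient entries, weighted by the posterior probability that each user owns the slot.

When $\kappa$ is small, one coordinate carries too little signal to identify its owners. The posterior stays nearly uniform throughout training. A change of $h$ in one user's entry then moves each of the $N$ expected values by about $h/N$. The total displacement has length about $h/\sqrt N$, exactly as in full aggregation.

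The server cannot combine its evidence about ownership across coordinates, because their permutations are independent. Public masks remove this protection.

Exact rand-K and top-K couple the coordinates of a user. We bound the information about $\pi$ that this coupling reveals, and show that it is sublinear in $d$. For top-K, we first use sign symmetry to show that the selection pattern is almost independent of the data.

## VII. Theoretical Analysis

We write $D$ for Kullback–Leibler divergence in nats, and TV for total variation distance.

**Theorem 1 (Privacy):** *Assume (3) and (5). For $\delta\in(0,1)$, let*
$$\lambda=1+\sqrt{2\ln(6d^2N^2/\delta)},$$
*and suppose that $\kappa\lambda\le1/8$. Then, for every coordinate-wise compressor, the $J$-round view is*
$$\big((1+12\kappa\lambda)\,\mu,\ \delta\big)\text{-private}.$$

*Proof:* See Apps. A and B. □

*Remark 1:* Under (6), the factor $1+12\kappa\lambda$ does not depend on $J$ or on the sparsification ratio. It tends to one when $N\mu^2\ln(dN/\delta)=o(d)$. The leading constant is optimal, since the identity map is a coordinate-wise compressor.

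At the scale of [1], take $N=100$, $d=10^6$, $\mu=1$, and $\delta=10^{-8}$. The privacy parameter is then at most $2.41$, whereas post-processing gives $10$.

*Remark 2:* TinySecAgg can carry independent rand-K by padding each message with zeros to $\lceil K+\sqrt{2Ku}+u\rceil$ entries, where $u=\ln(NJ/\delta')$. By Bernstein's inequality, no message overflows except with probability $\delta'$. Other compressors with a variable number of entries must likewise hide that number.

*Remark 3:* Error accumulation also preserves the accuracy of running sums. By (1),
$$\sum_{t\le J}\mathbf x_{agg}^t=\sum_{t\le J}\Delta_{agg}^t-\sum_i\mathbf e_i^J.$$
For independent rand-K, the number of inputs held in $\mathbf e_i^J(\ell)$ has mean at most $1/p$ and second moment at most $2/p^2$. So each entry of $\sum_i\mathbf e_i^J$ has root mean square at most $\sigma\sqrt{N/p}+\sqrt2N\gamma/p$. This is negligible against the noise $\sigma\sqrt{NJ}$ of full aggregation once $pJ\gg1+\kappa\sqrt N$.

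The next theorem restricts only the differences between users. Their common gradient may be arbitrarily large.

**Theorem 2 (Simulation):** *In place of (5), assume $\|\mathbf g_i^t-\bar{\mathbf g}^t\|_\infty\le\gamma$ along every history, and let $\kappa\le1$. For every coordinate-wise compressor,*
$$D(P_{real}\|P_{sim})\le3Nd\kappa^4.$$
*For exact rand-K with error accumulation,*
$$D(P_{real}\|P_{sim})\le3Nd\kappa^4+4NJ\kappa^2\ln(d+1).$$

*Proof:* See App. C. □

**Theorem 3 (Top-K):** *Assume (5) and $d\ge4$. For top-K with error accumulation and any $1\le K<d$,*
$$\mathrm{TV}(P_{real},P_{sim})\le16\,\kappa\,d^{1/4}\sqrt{NJ^3}\,\ln(NJd)+\frac1d.$$

*Proof:* See App. D. □

*Remark 4:* Under (5) and (6), the divergence for exact rand-K is $O\big((N^3\mu^4+N^2J\mu^2\ln d)/d\big)$. The distance for top-K is at most $16N J^{3/2}\mu\, d^{-1/4}\ln(NJd)+1/d$.

Any attack on the sparsified run therefore yields an attack on full aggregation whose success probability differs by at most the corresponding TV distance. This also transfers guarantees that rely on minibatch subsampling. These errors decay only polynomially in $d$, and the top-K bound is of asymptotic rather than numerical interest.

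**Theorem 4 (Necessity):** *The following hold already for $J=1$.*

1) *With $\kappa=4\sqrt{\ln N}$, there are a threshold sparsifier and adjacent datasets for which $\mu\to0$ as $N\to\infty$, while the TV distance between the two views tends to one.*
2) *There is a one-bit coordinate-wise compressor for which no simulator has vanishing TV error on all datasets, whenever $N$ is even, $\kappa\le1$, and $Nd\kappa^4\to\infty$.*

*Proof:* 1) Let all gradients be zero, except that the first entry of user 1 is $0$ or $\gamma$. Then $S=\gamma$ and $\mu=\kappa/\sqrt N$. Keep the entries of magnitude above $\gamma/2$. In the first case, the first aggregate entry is nonzero with probability at most $Ne^{-\kappa^2/8}=1/N$. In the second, it is zero with probability at most $e^{-\kappa^2/8}$.

2) Let users send $\mathbb 1\{|\Delta_i(\ell)|>\sigma\}$. Compare the zero dataset with one in which half the users hold $\gamma\mathbf 1$ and half hold $-\gamma\mathbf 1$. The full aggregates have the same law. The total number of ones is binomial with $Nd$ trials, and the two success probabilities differ by $\Theta(\kappa^2)$. Chebyshev's inequality separates them when $Nd\kappa^4\to\infty$. □

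Thus the restriction on $\kappa$ in Thm. 1 is necessary up to logarithmic factors, and the condition $Nd\kappa^4\to0$ from Thm. 2 cannot be relaxed in general.

## VIII. Conclusion

For entrywise-clipped noisy gradients in high dimension, hiding the coordinates restores the pooling of noise across users, even when the compressor has memory.

Our results do not cover noiseless gradients or dropouts among the honest users. Some restriction on dropouts is unavoidable at this level of generality. A compressor that resends its first input in the second round reveals $\Delta_1^1$ exactly if user 1 then drops out. Whether the particular recursion (1) tolerates dropouts remains open, as does an exponentially small failure probability for exact top-K.

## Appendix A: Stability of Weighted Permutations

For an $n\times n$ matrix $A$, let $\nu_A$ be the law on permutations with $\nu_A(\pi)\propto\exp\sum_jA_{j\pi(j)}$. Rows are slots and columns are users. For $y\in\mathbb R^n$, define $m_j(A,y)=\mathbb E_{\nu_A}\,y_{\pi(j)}$.

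**Lemma 1:** *Let $A,A'$ have entries in $[-a,a]$, where $a\le1/8$. Suppose they differ only in column 1, by at most $b$ in each entry. Let $y,y'\in[-\gamma,\gamma]^n$ differ only in entry 1. Then*
$$\|m(A,y)-m(A',y')\|_2\le\frac{\cosh(2a)\,|y_1-y_1'|+8b\gamma}{\sqrt n}.$$

*Proof:* Scale so that $\gamma=1$. The case $n=1$ is immediate.

We use the following fact. Reweighting a law by $e^f$ changes it by at most $(\max f-\min f)/4$ in TV. Indeed, along the reweightings $e^{sf}$, the probability of an event $E$ has derivative $\mathrm{Cov}(\mathbb 1_E,f)$, which obeys this bound.

*Changing the value.* Let $q_k=\nu_A(\pi(k)=1)$, and define $q_k'$ from $A'$. Exchanging the owners of two slots changes the exponent by at most $4a$. So the extreme values of $q$ satisfy $q_+/q_-\le e^{4a}$, and $q_k\le e^{4a}/n$. The same holds for $q'$. From $\sum_k(q_+-q_k)(q_k-q_-)\ge0$, we get
$$\|q\|_2^2\le q_++q_--nq_+q_-\le\frac{(q_++q_-)^2}{4nq_+q_-}\le\frac{\cosh^2(2a)}n.$$
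Since $m(A,y)-m(A,y')=(y_1-y_1')q$, it remains to prove
$$|m_j(A,y')-m_j(A',y')|\le8b/n\quad\text{for every }j. \tag{7}$$

*Two influences.* Consider all problems of size $n$ with matrix entries in $[-a,a]$ and values in $[-1,1]$. Let $R_n$ be the largest change in $m_j$ caused by replacing one row other than $j$, with $R_1=0$. Let $C_n$ be the largest change caused by replacing one column together with its value.

Suppose row $k\ne j$ is replaced. The law of $\pi(k)$ moves by at most $a$ in TV, and the conditional laws given $\pi(k)$ do not change. Conditioning on two different values of $\pi(k)$ gives problems of size $n-1$ that differ in one column and its value. Hence
$$R_n\le aC_{n-1}. \tag{8}$$

Now replace $A$ by $A'$. The conditional means $w_k=\mathbb E[y'_{\pi(j)}\mid\pi(k)=1]$ do not change. For $k,k'\ne j$, they come from problems of size $n-1$ that differ in one row other than $j$. So all $w_k$ with $k\ne j$ lie within $R_{n-1}/2$ of some $w\in[-1,1]$.

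We also have $\|q-q'\|_1\le b$. Since $|\ln(q_j/q_j')|\le2b$, we have $|q_j-q_j'|\le2be^{4a}/n$. Therefore
$$|m_j(A,y')-m_j(A',y')|=\Big|\sum_k(q_k-q_k')(w_k-w)\Big|\le b\Big(\frac{4e^{4a}}n+\frac{R_{n-1}}2\Big). \tag{9}$$

*Solving the recursion.* Take $b=2a$ in (9), and add $2e^{4a}/n$ for the change of value. This gives $C_n\le5/n+R_{n-1}/8$.

We claim that $C_n\le6/n$. This is clear for $n\le2$, as $C_n\le2$. For $n\ge3$, induction and (8) give
$$R_{n-1}\le\frac{6}{8(n-2)}\le\frac9{4n},$$
and the claim follows. Substituting this bound into (9) proves (7), because $4e^{1/2}+9/8<8$. □

## Appendix B: Proof of Theorem 1

Scale so that $\sigma=1$, and assume $S>0$. The slot seeds are independent of $\pi$ and of the noise. We may fix them, since the right side of (4) is concave in $P(E)$. Each $\mathbf g_i^t$ is now a function of $X^1,\dots,X^{t-1}$.

*Step 1: The posterior drift.* We give the server more information, namely continuous paths on $[0,J]$ with
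$$dX_{j\ell}(s)=g_{\pi_\ell(j),\ell}(s)\,ds+dB_{j\ell}(s),\qquad g_{i\ell}(s)=\mathbf g_i^{\lceil s\rceil}(\ell).$$
Here the $B_{j\ell}$ are independent Brownian motions. The unit increments of these paths have the law of the shuffled inputs.

Let $A^\ell_{ji}(s)=\int_0^sg_{i\ell}\,dX_{j\ell}$. By Girsanov's theorem, the path law $P$ has density process
$$Z(s)=\exp\Big(-\frac12\sum_{i,\ell}\int_0^sg_{i\ell}^2\Big)\prod_\ell\frac1{N!}\sum_{\pi_\ell}\exp\sum_jA^\ell_{j\pi_\ell(j)}(s)$$
with respect to Wiener measure. Itô's formula, applied to each permutation, gives $dZ=Z\,\mathbf m\cdot dX$, where
$$\mathbf m_{j\ell}(s)=m_j\big(A^\ell(s),(g_{i\ell}(s))_i\big).$$
Hence $W=X-\int\mathbf m\,ds$ is a Brownian motion under $P$.

Define $P'$, $Z'$, $A'^\ell$, and $\mathbf m'$ from the adjacent dataset, evaluating all functions on the same path. The matrices $A^\ell$ and $A'^\ell$ differ only in column 1, and
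$$\frac{Z'(J)}{Z(J)}=\exp\Big(\int_0^J(\mathbf m'-\mathbf m)\cdot dW-\frac12\int_0^J\|\mathbf m'-\mathbf m\|^2ds\Big). \tag{10}$$

*Step 2: The weights stay small.* Put
$$a=\kappa\lambda,\quad v=\frac{S^2}d,\quad V_\ell(s)=\int_0^s(g_{1\ell}-g'_{1\ell})^2,\quad b_\ell(s)=\lambda\sqrt{V_\ell(s)+v}.$$
By (3), $\sum_\ell b_\ell(s)^2\le2\lambda^2S^2$. Let $\tau$ be the first time that an entry of some $A^\ell$ or $A'^\ell$ has magnitude $a$, or that some $|A^\ell_{j1}-A'^\ell_{j1}|$ reaches $b_\ell$. Set $\tau=\infty$ if neither occurs. We show that $P'(\tau\le J)\le\delta$.

Condition on $\pi$, and let $\epsilon=e^{-(\lambda-1)^2/2}$. Each matrix entry is a continuous martingale of quadratic variation at most $\kappa^2$, plus a drift term of magnitude at most $\kappa^2\le\kappa$. By the exponential maximal inequality, it reaches magnitude $a$ with probability at most $2\epsilon$.

Each difference $A^\ell_{j1}-A'^\ell_{j1}$ is a martingale $U$ of quadratic variation $V_\ell$, plus a drift term of magnitude at most $\kappa\sqrt{V_\ell}$. Following [23], average $\exp(\theta U-\theta^2V_\ell/2)$ over $\theta\sim\mathcal N(0,1/v)$. This gives the nonnegative martingale
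$$\sqrt{\frac v{V_\ell+v}}\ \exp\frac{U^2}{2(V_\ell+v)},$$
which starts at one. If the difference reaches $b_\ell$, this martingale is at least $1/(\epsilon\sqrt{d+1})$. By the maximal inequality, that has probability at most $\epsilon\sqrt{d+1}$.

A union bound now gives
$$P'(\tau\le J)\le dN\big(2(N+1)+\sqrt{d+1}\big)\epsilon\le6d^2N^2\epsilon=\delta.$$

*Step 3: The drifts are close.* Let $M=\int_0^{\tau\wedge J}(\mathbf m'-\mathbf m)\cdot dW$, with quadratic variation $\langle M\rangle$. Up to time $\tau$, Lemma 1 applies at every coordinate. Minkowski's inequality gives, on every path,
$$\sqrt{\langle M\rangle}\le\frac{\cosh(2a)S+8\gamma\sqrt J\cdot\sqrt2\lambda S}{\sqrt N}=\big(\cosh(2a)+8\sqrt2\,a\big)\mu\le\mu_*,$$
where $\mu_*=(1+12a)\mu$.

*Step 4: Gaussian comparison.* Take an independent standard normal $\xi$, and set
$$M_*=M+\xi\sqrt{\mu_*^2-\langle M\rangle}.$$
For all real $\theta$,
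$$\mathbb E_Pe^{\theta M_*}=e^{\theta^2\mu_*^2/2}\,\mathbb E_Pe^{\theta M-\theta^2\langle M\rangle/2}=e^{\theta^2\mu_*^2/2}.$$
So $M_*\sim\mathcal N(0,\mu_*^2)$ under $P$. By (10), every event $E$ satisfies
$$P'(E\cap\{\tau>J\})\le\mathbb E_P\big[\mathbb 1_Ee^{M-\langle M\rangle/2}\big]=\mathbb E_P\big[\mathbb 1_Ee^{M_*-\mu_*^2/2}\big].$$
Among events of probability $P(E)$, an upper tail of $M_*$ maximizes the last expression. Its value there is $\Phi(\Phi^{-1}(P(E))+\mu_*)$. Adding $P'(\tau\le J)\le\delta$ proves (4). □

## Appendix C: Proof of Theorem 2

Let $\mathsf u$ denote the uniform law on $[N]$.

**Lemma 2:** *For any random variable $\mathcal V$, we have $\sum_{j,\ell}I(\pi_\ell(j);\mathcal V)\le2I(\pi;\mathcal V)$.*

*Proof:* The permanent inequality of Carlen, Lieb, and Loss [24] states that, for a uniform permutation $\rho$ and functions $f_j\ge0$,
$$\mathbb E\prod_jf_j(\rho(j))\le\prod_j(\mathbb E_{\mathsf u}f_j^2)^{1/2}.$$
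Let $\nu$ be a law on permutations with marginals $\nu_j$, and take $f_j=\sqrt{N\nu_j}$. The right side is one. The variational formula for divergence then gives
$$D(\nu\|\text{uniform})\ge\mathbb E_\nu\sum_j\ln f_j(\rho(j))=\tfrac12\sum_jD(\nu_j\|\mathsf u).$$
Apply this to the posterior of each $\pi_\ell$, and average. Finally, $\sum_\ell I(\pi_\ell;\mathcal V)\le I(\pi;\mathcal V)$, because the $\pi_\ell$ are independent. □

We also need a bound on Gaussian mixtures. Let $h$ be a random variable with $|h|\le\gamma\le1$, let $h'$ be an independent copy, and let $z$ be an independent standard normal. Bounding divergence by $\chi^2$-divergence gives
$$D(h+z\,\|\,z)\le\mathbb Ee^{hh'}-1\le(\mathbb Eh)^2+\gamma^4. \tag{11}$$

Now scale so that $\sigma=1$. Let $P$ and $\bar P$ be the laws of the shuffled view in the real and simulated runs. Reveal $\Omega$ first, which has the same law in both. Then reveal the entries $X_{j\ell}^t$ one at a time, in increasing order of $t$.

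Under $\bar P$, the next entry has law $\mathcal N(\bar{\mathbf g}^t(\ell),1)$. Under $P$, its mean is further shifted by $h_i=\mathbf g_i^t(\ell)-\bar{\mathbf g}^t(\ell)$, where $i$ follows the current posterior $\nu$ of $\pi_\ell(j)$. Since $\sum_ih_i=0$, Pinsker's inequality gives
$$\Big(\sum_i\nu(i)h_i\Big)^2\le2\gamma^2D(\nu\|\mathsf u).$$
Moreover, $\mathbb ED(\nu\|\mathsf u)\le I(\pi_\ell(j);\mathcal V)$. The chain rule, (11), and Lemma 2 yield
$$D(P\|\bar P)\le4\kappa^2I(\pi;\mathcal V)+NdJ\gamma^4.$$

Given $\pi$ and $\Omega$, the law of $X$ has divergence at most $NdJ\gamma^2/2$ from $\bar P(\cdot\mid\Omega)$. The latter law does not depend on $\pi$. Hence $I(\pi;\mathcal V)\le I(\pi;\Omega)+Nd\kappa^2/2$, and
$$D(P\|\bar P)\le4\kappa^2I(\pi;\Omega)+3Nd\kappa^4.$$

For i.i.d. seeds, $I(\pi;\Omega)=0$. For exact rand-K, the seeds are the mask bits. They are i.i.d. Bernoulli$(K/d)$ bits, conditioned on each of the $NJ$ masks having weight $K$. Each condition has probability at least $1/(d+1)$, since $K$ is the binomial mode. The i.i.d. law is invariant under $\pi$, so comparison with it gives $I(\pi;\Omega)\le NJ\ln(d+1)$.

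The server's view is the same function of $\mathcal V$ in both runs. Data processing completes the proof. □

## Appendix D: Proof of Theorem 3

Scale so that $\sigma=1$, and put
$$L=\ln(NJd),\qquad\eta=\kappa d^{1/4}\sqrt{NJ^3}\,L,\qquad\zeta=2\gamma J\sqrt L.$$
We may assume $\eta\le1/2$, since the claim is otherwise trivial. Then $\kappa\le1$ and $\zeta\le2\eta\le1$.

### A. Moving the Data Into Signs

For each user and coordinate, divide the rounds into *segments*. A segment starts in round 1 or just after a selection, and is completed at the next selection. Let $s$ be the sign of its first input. Within the segment, write $W^t=s\Delta_i^t(\ell)$.

The variables $W$ determine all magnitudes $|\widetilde\Delta_i^t(\ell)|$, and hence all masks, recursively. A completed segment sends $s\sum_tW^t$.

In each round, first reveal the new variables $W$, and then the signs of the segments just completed. The gradients of a round are functions of what was revealed in earlier rounds. For each segment, let
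$$u=\sum_t\mathbf g_i^t(\ell)W^t,$$
summed over its revealed rounds. The joint Gaussian density depends on the unrevealed signs only through $\prod e^{su}$. Given everything revealed, these signs are therefore independent, with means $\tanh u$.

Call this process $P$. Define a process $Q$ that uses the same rule for signs, but generates $W$ as if all gradients were zero. Under $Q$, a new $W^t$ is half-normal at the start of a segment, and standard normal otherwise.

Under $P$, the new variables $W^t$ are conditionally independent. In a continuing segment, $W^t$ is a standard normal shifted by $s\,\mathbf g_i^t(\ell)$. By (11), its conditional divergence from $Q$ is at most $\gamma^2u^2+\gamma^4$. At the start of a segment, the bound is $\gamma^4$: apply (11) with a uniform sign, and take absolute values.

Under $P$, we also have
$$|u|\le\kappa^2+2\max_t\Big|\sum_{r\le t}\mathbf g_i^r(\ell)\mathbf z_i^r(\ell)\Big|.$$
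Doob's inequality gives $\mathbb Eu^2\le25\kappa^2$. By the chain rule,
$$D(P\|Q)\le26Nd\kappa^4. \tag{12}$$
The same bound holds for the processes $\bar P,\bar Q$ in which every user has gradient $\bar{\mathbf g}^t$.

Under $Q$ and $\bar Q$, all variables $W$ and all masks can be drawn in advance, from a run with zero gradients. Shuffle them by $\pi$, and call the result $\Omega$.

### B. The Masks Reveal Little About Ownership

We claim that
$$I(\pi;\Omega)\le2NJ^2\sqrt d\,\ln d. \tag{13}$$

Consider one user with zero gradients. Let $\widehat F_t$ and $\widehat F_t^+$ be the empirical distribution functions of $|\widetilde\Delta^t(\ell)|$ and $|\mathbf e^t(\ell)|$ over $\ell\in[d]$. Top-K resets the largest fraction $p=K/d$ of the entries. So $\widehat F_t^+=\min(1,\widehat F_t+p)$ on $[0,\infty)$.

Define deterministic counterparts by $F_0^+=1$ on $[0,\infty)$ and
$$F_t(r)=\int\Pr(|x+z|\le r)\,dF_{t-1}^+(x),\qquad F_t^+=\min(1,F_t+p),$$
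where $z$ is standard normal. The integrand takes values in $[0,1]$ and decreases in $x\ge0$. Both operations are therefore nonexpansive in the supremum norm.

Given the past, $\widehat F_t$ is the empirical distribution function of $d$ independent variables. Symmetrization bounds its expected uniform deviation from its conditional mean by $2/d$ times the expected maximum magnitude of a $d$-step simple random walk. By Doob's inequality, this bound is at most $4/\sqrt d$. Induction gives
$$\mathbb E\|\widehat F_t-F_t\|_\infty\le4t/\sqrt d.$$

Choose $\theta_t$ with $F_t(\theta_t)=1-p$. Record an *exception bit* for each coordinate and round, indicating whether top-K disagrees with the rule $|\widetilde\Delta^t(\ell)|>\theta_t$. The two selected sets are nested, so the fraction of exceptions is $|\widehat F_t(\theta_t)-F_t(\theta_t)|$.

By symmetry, each exception bit equals one with probability at most $4t/\sqrt d$. The binary entropy of $x$ is at most $\min\{x\ln(e/x),\ln2\}$. So each bit has entropy at most $2t\ln d/\sqrt d$.

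The noise and exception bits in a slot determine its masks and its variables $W$. The shuffled noise is independent of $\pi$. Thus $I(\pi;\Omega)$ is at most the entropy of the shuffled exception bits. Summing over slots and rounds proves (13).

### C. Comparing the Signs

Call $\Omega$ *good* if all its variables satisfy $|W^t|\le2\sqrt L$. It fails to be good with probability at most $NJd\,e^{-2L}\le1/d$. Let $\mathcal V$ consist of $\Omega$ and, when $\Omega$ is good, the shuffled signs of the completed segments in time order. Mutual information below is taken under $Q$.

Fix a good $\Omega$ and a completed segment in slot $(j,\ell)$. Put
$$u_i=\sum_t\mathbf g_i^t(\ell)W^t,\qquad\bar u=\frac1N\sum_iu_i,\qquad u_*=2\gamma\sqrt L\cdot(\text{segment length}).$$
Then $|u_i|\le u_*$. The numbers $u_*$ in one slot sum to at most $\zeta\le1$.

Let $\nu$ be the posterior of $\pi_\ell(j)$ just before this sign is revealed. The sign has conditional mean $\beta=\sum_i\nu(i)\tanh u_i$ under $Q$, and $\bar\beta=\tanh\bar u$ under $\bar Q$. Pinsker's inequality and $|\tanh x-x|\le|x|^3/3$ give
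$$|\beta-\bar\beta|\le u_*\sqrt{2D(\nu\|\mathsf u)}+\tfrac23u_*^3.$$
The divergence between the two conditional laws is therefore at most
$$\frac{(\beta-\bar\beta)^2}{1-\bar\beta^2}\le3(\beta-\bar\beta)^2\le12u_*^2D(\nu\|\mathsf u)+3u_*^6.$$

Given $\Omega$, the segments and the numbers $u_*$ are fixed. By convexity, the conditional expectation of $D(\nu\|\mathsf u)$ can only increase when $\nu$ is replaced by the posterior given all of $\mathcal V$. Sum over segments, average over $\Omega$, and apply Lemma 2 to obtain
$$D(Q_{\mathcal V}\|\bar Q_{\mathcal V})\le24\zeta^2I(\pi;\mathcal V)+3Nd\zeta^6.$$

Given $\pi$ and the past, each sign has divergence at most $u_*^2$ from a uniform sign. Hence $I(\pi;\mathcal V)\le I(\pi;\Omega)+Nd\zeta^2$. Using (13) and $\zeta^2=4J\kappa^2L$, we get
$$D(Q_{\mathcal V}\|\bar Q_{\mathcal V})\le192\eta^2+432\eta^4\le300\eta^2.$$

When $\Omega$ is good, the aggregates are functions of $\mathcal V$. Apply Pinsker's inequality to the last bound and to both instances of (12). Since $\sqrt{Nd}\,\kappa^2\le\eta^2$ and $\eta\le1/2$,
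$$\mathrm{TV}(P_{real},P_{sim})\le\sqrt{150}\,\eta+2\sqrt{13}\,\eta^2+\frac1d\le16\eta+\frac1d.\qquad\square$$
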